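\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Iso}{\mathrm{ISO}}
\newcommand{\dist}{\mathrm d}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Exact Recovery for Procrustes Matching\\ without Simple Spectrum or Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procrustes matching (PM) asks for an orthogonal map and a relabeling which align two point clouds. Dym and Lipman proved that the semi-definite relaxation PM-SDP recovers the solutions of a noiseless problem if the cloud has simple spectrum and a faithful point. They left open whether faithfulness is needed.

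We replace both assumptions by conditions on the \emph{moment group} of the cloud, which is computed by a refinement procedure. For an asymmetric or bilaterally symmetric cloud, in any dimension, exact recovery holds if and only if the moment group equals the symmetry group. For general symmetry groups we give a sufficient condition which contains the theorem of Dym and Lipman and also covers rotational and non-abelian symmetries. For abelian groups we determine exactly when generic recovery holds.

We also settle the faithfulness question: simple spectrum alone guarantees exact recovery for $n$ points in $\RR^d$ if and only if $d\le3$ or $n\le11$. In high dimension, no semi-definite program of polynomial size describes the convex hull of the solutions for all clouds with simple spectrum.
\end{abstract}

\section{Introduction}

Two samples of one shape usually come in different poses, with their points listed in different orders. If the points are the columns of $P,Q\in\RR^{d\times n}$, then undoing both effects is the Procrustes matching (PM) problem
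\[
\dist^2(P,Q)=\min\{\|RP-QX\|_F^2:\ R\in\OO(d),\ X\in\Pi_n\},
\]
where $\Pi_n$ is the set of permutation matrices. Rigid registration leads to $d=2,3$, and spectral embeddings of non-rigid shapes lead to larger $d$.

Maron et al.\ \cite{Maron} introduced a semi-definite relaxation of PM, called PM-SDP. Dym and Lipman \cite{DL} analyzed it on exact problems, those with $\dist(P,Q)=0$. Let $\Iso_R(P,Q)$ and $\N_R(P,Q)$ be the sets of $R$ coordinates of the minimizers of PM and of PM-SDP. Their main result \cite[Theorem 2]{DL} is that $\Iso_R(P,Q)$ is the set of extreme points of $\N_R(P,Q)$, or equivalently
\begin{equation}\label{e:goal}
\N_R(P,Q)=\conv\Iso_R(P,Q).
\end{equation}
They assume that the points are distinct, that $PP^T$ has simple spectrum, and that some point is \emph{faithful}. This means that every sign change of the principal axes which sends this point into the cloud is a symmetry of the whole cloud.

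In the experiments of \cite{DL} recovery succeeded on every unfaithful cloud with simple spectrum, and the authors asked whether faithfulness can be removed or weakened. With repeated eigenvalues they saw both successes and failures. In this paper we identify the invariant which governs these outcomes, and use it to answer their question.

\subsection{Main results}

Throughout, the points of $P$ are distinct, and we also regard $P$ as a subset of $\RR^d$. Its symmetry group is $G=\Iso_R(P,P)$. The cloud is \emph{asymmetric} if $|G|=1$ and \emph{bilaterally symmetric} if $|G|=2$. We call $P$ \emph{recoverable} if \eqref{e:goal} holds whenever $\dist(P,Q)=0$.

For a subgroup $K\subseteq\OO(d)$, a \emph{$K$-cell} is a non-empty intersection of $P$ with an orbit of $K$. The moments of a cell $C$ are
\[
m_C=\sum_{p\in C}p,\qquad S_C=\sum_{p\in C}pp^T .
\]
We call $K$ \emph{balanced} if $km_C=m_C$ and $kS_Ck^T=S_C$ for all $k\in K$ and all $K$-cells $C$. For example, $G$ is balanced. We will see that there is a largest balanced group. We call it the \emph{moment group} and denote it by $H$.

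A \emph{mirror group} is the group of all maps which are the identity on $W_0$ and plus or minus the identity on each of $W_1,\dots,W_k$, for some orthogonal decomposition $\RR^d=W_0\oplus\dots\oplus W_k$. Every group of order one or two is a mirror group.

\begin{theorem}\label{th:iff}
Assume $G$ is a mirror group. Then $P$ is recoverable if and only if $H=G$. In particular, if $P$ is asymmetric and $\dist(P,Q)=0$, then the solution of PM is the unique solution of PM-SDP if and only if $H=\{I\}$.
\end{theorem}

The theorem has no spectral or genericity assumption, and the equality $H=G$ can be tested with a number of arithmetic operations polynomial in $n$ and $d$.

For general groups we use a weak form of faithfulness. Points which satisfy it are called \emph{anchors}, and are defined in Section~\ref{sub:conditions}. A faithful point of a cloud with simple spectrum is an anchor, so the next theorem contains \cite[Theorem 2]{DL}.

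\begin{theorem}\label{th:anchor}
Every cloud which has an anchor is recoverable.
\end{theorem}

Our third result answers the faithfulness question for every size and dimension. Note that simple spectrum forces $n\ge d-1$.

\begin{theorem}\label{th:faith}
Let $n\ge d-1$. All clouds of $n$ points in $\RR^d$ with simple spectrum are recoverable if and only if $d\le3$ or $n\le11$. Asymmetric counterexamples exist for $d=4$, $n\ge16$, and for $d\ge5$, $n\ge\max(12,d)$.
\end{theorem}

A symmetry of order greater than two forces a repeated eigenvalue, so \cite{DL} does not apply to any cloud which has one. To describe our results for such clouds, fix a finite group $\Gamma\subseteq\OO(d)$. We call $\Gamma$ \emph{generically recoverable} if, for every $N>d^2$ and almost every $x_1,\dots,x_N\in\RR^d$, the cloud $\Gamma x_1\cup\dots\cup\Gamma x_N$ has symmetry group $\Gamma$ and is recoverable.

If $\Gamma$ is abelian, its action on $\CC^d$ is a sum of characters. Let $\Lambda$ be the set of non-trivial characters which occur. We call $\chi\in\Lambda$ \emph{isolated} if it is not real, has multiplicity one, and is not a product of two (possibly equal) members of $\Lambda$.

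\begin{theorem}\label{th:groups}
Let $\Gamma\subseteq\OO(d)$ be finite.
\begin{enumerate}
\item If each real irreducible representation $W$ occurring in $\RR^d$ has multiplicity at least $\dim W$, then $\Gamma$ is generically recoverable.
\item Let $\Gamma$ be abelian. If there is no isolated character, then $\Gamma$ is generically recoverable. Otherwise no cloud with symmetry group $\Gamma$ is recoverable.
\end{enumerate}
\end{theorem}

By the first part, every abstract finite group is the symmetry group of a recoverable cloud. By the second, the planar rotation group of order $k$ is generically recoverable exactly when $k\le3$. In $\RR^3$, the generically recoverable abelian groups with an element of order greater than two are the point groups $C_3$, $C_{3h}$ and $S_4$ (in Schoenflies notation).

Finally, the failure in high dimension cannot be repaired by using another relaxation of polynomial size.

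\begin{theorem}\label{th:size}
For each $d=\binom m2$, $m\ge3$, there is a cloud of at most $6d$ points in $\RR^d$ with simple spectrum and the following property. If $\conv G$ is a linear image of an affine slice of the cone of $k\times k$ positive semi-definite matrices, then $k\ge2^{\Omega(d^{1/13})}$.
\end{theorem}

The random algorithm of \cite[Theorem 3]{DL} returns a uniformly distributed exact solution. Its analysis, and the stability result \cite[Proposition 9]{DL}, use the assumptions on $P$ only through \eqref{e:goal} and the distinctness of the points. Both therefore extend to all the clouds shown here to be recoverable. We do not obtain a criterion for every individual cloud when $G$ is not a mirror group.

\paragraph{Related work}
The closest results are those of \cite{Maron,DL}. The inductive step of our Proposition~\ref{p:upper} adapts the proof of \cite[Lemma 7]{DL} from the whole cloud to its cells. The idea of reading the orthogonal map off a single point is also from \cite{DL}.

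The moment group is modeled on the correspondence between color refinement and fractional isomorphism of graphs, due to Tinhofer \cite{Tin} and to Ramana, Scheinerman and Ullman \cite{RSU}. Recoverable clouds are the analogue of compact graphs \cite{AKRV}. Dym \cite{Dym} proved generic recovery results and an all-or-nothing law for a different program, the doubly stochastic relaxation of graph matching.

The tetrahedra in our counterexamples are parity gadgets in the manner of Cai, F\"urer and Immerman \cite{CFI}. Hordan, Dym and Seppelt \cite{HDS} recently encoded these gadgets by the same sign vectors, to show that no level of the Weisfeiler--Leman hierarchy distinguishes all multigraphs with simple spectrum. Their theorem suggests that PM-SDP should fail in high dimension, and Theorem~\ref{th:faith} locates exactly where it begins to fail. Theorem~\ref{th:size} is a reduction to a lower bound of Lee, Raghavendra and Steurer \cite{LRS}.

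\subsection{Conditions}\label{sub:conditions}

We first construct the moment group. Put $H_0=\OO(d)$ and
\[
H_{t+1}=\{h\in\OO(d):\ hm_C=m_C,\ hS_C=S_Ch\ \text{ for all $H_t$-cells }C\}.
\]
Thus we sort the points by norm, keep the maps which preserve the moments of each shell, sort the points by the orbits of these maps, and continue. Moments are additive, so by induction the groups decrease and the partitions of $P$ become finer. A partition has at most $n$ parts, so $H_n=H_{n+1}$, which says that $H_n$ is balanced. If $K$ is balanced and $K\subseteq H_t$, then each $H_t$-cell is a union of $K$-cells, and so $K\subseteq H_{t+1}$. Hence $H=H_n$ is the largest balanced group. From now on a \emph{cell} means an $H$-cell.

A point $p\in P$ is an \emph{anchor} if
\begin{enumerate}
\item[(A1)] every $h\in H$ with $hp\in P$ belongs to $G$, and
\item[(A2)] every $h\in H$ with $hp=p$ is in the center of $H$.
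\end{enumerate}
The members of $H$ commute with $PP^T=\sum_CS_C$. If the spectrum is simple they are therefore sign changes of the principal axes. Then (A2) is automatic, and faithfulness implies (A1). Simple spectrum is far from necessary, however. For example, $H_1=\{I\}$ whenever the points span $\RR^d$ and have distinct norms.

\subsection{Paper organization}
Section~\ref{sec:relax} recalls PM-SDP and restates it in probabilistic terms. Section~\ref{sec:prop} relates its solutions to the moment group, and Section~\ref{sec:exact} deduces Theorems~\ref{th:iff} and~\ref{th:anchor}. Theorems~\ref{th:faith}, \ref{th:groups} and~\ref{th:size} are proved in Sections~\ref{sec:faith}, \ref{sec:groups} and~\ref{sec:size}.

\subsection{Notation}
We write $X_j$ for the $j$-th column of $X$, $\one$ for the all-ones vector, and $e_i$ for the standard basis vectors. The orthogonal projection onto a subspace $U$ is $E_U$, expectation is $\EE$, and $T^+$ is the pseudo-inverse of $T$. Sign vectors in $\{\pm1\}^d$ are identified with diagonal matrices.

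\section{Convex relaxation}\label{sec:relax}

The unknown of PM-SDP is a linear functional $\mu$ on the polynomials of degree at most two in the entries of $R$ and $X$. The program is
\begin{align*}
\min_\mu\quad&\mu\big[\|RP-QX\|_F^2\big]\\
\text{s.t.}\quad&\mu[1]=1,\qquad \mu[X]\one=\one,\qquad \one^T\mu[X]=\one^T,\\
&\mu[X_jX_j^T]=\diag(\mu[X_j]),\quad j=1,\dots,n,\\
&\mu[RR^T]=\mu[R^TR]=I,\\
&\mu[f^2]\ge0\quad\text{whenever }\deg f\le1 .
\end{align*}
For exact problems the optimal value is zero, and $\N_R(P,Q)$ is the set of matrices $\mu[R]$ with $\mu$ optimal.

If $Q=R_0PX_0$ with $R_0\in\OO(d)$ and $X_0\in\Pi_n$, the substitution $(R,X)\mapsto(R_0R,X_0^TX)$ identifies the problems for $(P,P)$ and $(P,Q)$; see \cite[Section 3.2]{DL}. So we take $Q=P$ and write $\N_R=\N_R(P,P)$. We always have $\conv G\subseteq\N_R$, and $P$ is recoverable exactly when equality holds.

Let $R$ be a random $d\times d$ matrix, not necessarily orthogonal, and let $Y$ be a doubly stochastic matrix indexed by $P$. We call $(R,Y)$ \emph{admissible} if $\EE R^TR=\EE RR^T=I$ and
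\begin{equation}\label{e:adm}
\EE f(Rp)=\sum_{q\in P}Y_{qp}f(q)\qquad\text{for all $p\in P$ and all polynomials $f$ of degree at most two.}
\end{equation}

\begin{lemma}\label{l:adm}
The pairs $(\mu[R],\mu[X])$ with $\mu$ optimal are exactly the pairs $(\EE R,Y)$ with $(R,Y)$ admissible.
\end{lemma}
\begin{proof}
Let $\mu$ be optimal. By the last constraint there is a jointly Gaussian pair $(R,X)$ whose moments up to order two are given by $\mu$. The matrix $Y=\EE X$ is doubly stochastic, since $Y_{\ell j}=\EE X_{\ell j}^2\ge0$. The objective is zero, so $RP_j=PX_j$ almost surely. This vector has mean $PY_j$ and second moment $P\diag(Y_j)P^T$, which is \eqref{e:adm}.

Conversely, let $(R,Y)$ be admissible. Independently of $R$, let $Z_j$ equal $e_\ell$ with probability $Y_{\ell j}$. Linear regression gives $Z_j=L_j(PZ_j)+\eta_j$, where $L_j$ is affine and $\eta_j$ is centered and uncorrelated with $PZ_j$. Put $X_j=L_j(RP_j)+\eta_j$. By \eqref{e:adm}, the pairs $(RP_j,\eta_j)$ and $(PZ_j,\eta_j)$ have the same moments up to order two. Hence so do $(RP_j,X_j)$ and $(PZ_j,Z_j)$. It follows that
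\[
\EE X_j=Y_j,\qquad \EE X_jX_j^T=\diag(Y_j),\qquad \EE\|RP_j-PX_j\|^2=0 .
\]
So expectation over $(R,X)$ is an optimal $\mu$.
\end{proof}

\section{Properties of the relaxation}\label{sec:prop}

\subsection{Structure of the moment group}
Let $\A_0=\RR I$ and $V_0=\{0\}$. Let $\A_{t+1}$ be the algebra generated by $I$ and the matrices $S_C$, and let $V_{t+1}$ be the span of the vectors $Am_C$ with $A\in\A_{t+1}$. Here $C$ runs over the $H_t$-cells. Define the affine space
\[
\B_t=\{B\in\RR^{d\times d}:\ BA=AB\text{ for all }A\in\A_t,\quad Bv=B^Tv=v\text{ for all }v\in V_t\}.
\]
Then $H_t=\B_t\cap\OO(d)$. We drop the index when $t=n+1$, so that $\A,V,\B$ are built from the cells and $H=\B\cap\OO(d)$.

Each $\A_t$ is closed under transposition. Hence the projection onto an $\A_t$-invariant subspace commutes with $\A_t$, and
\begin{equation}\label{e:reflect}
I-2E_U\in H\quad\text{for every $\A$-invariant subspace }U\subseteq V^\perp .
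\end{equation}
Taking $U=V^\perp$ shows that $V$ is exactly the space of vectors fixed by $H$.

\begin{lemma}\label{l:structure}
\begin{enumerate}
\item Two vectors $x,y$ are in the same $H_t$-orbit if and only if $\langle v,x\rangle=\langle v,y\rangle$ and $x^TAx=y^TAy$ for all $v\in V_t$ and $A\in\A_t$.
\item If $B\in\B$ and $\|B\|_2\le1$, then $B\in\conv H$.
\item $H$ is finite if and only if all members of $\B$ are symmetric. In this case there is an orthogonal decomposition $V^\perp=W_1\oplus\dots\oplus W_k$ with $\B=\{E_V+\sum_ir_iE_{W_i}:r\in\RR^k\}$, and $H$ is the corresponding mirror group.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The equalities are clearly necessary. If they hold, then $\|v+Ax\|=\|v+Ay\|$ for all $v,A$, because
\[
\|v+Ax\|^2=\|v\|^2+2\langle A^Tv,x\rangle+x^TA^TAx .
\]
So $v+Ax\mapsto v+Ay$ is a well defined isometric isomorphism of the $\A_t$-modules $V_t+\A_tx$ and $V_t+\A_ty$. The module $\RR^d$ is semisimple, so their orthogonal complements are also isomorphic. If $T$ is an isomorphism of the complements, then $T(T^TT)^{-1/2}$ is an isometric one. The direct sum of the two isometries is in $H_t$ and maps $x$ to $y$.

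2. Since $\conv H$ is closed, we may replace $B$ by $(1-\epsilon)B+\epsilon I$ and assume it is invertible. In the polar decomposition $B=hS$ we have $S=(B^TB)^{1/2}\in\B$ and $h\in H$. Write the spectral decomposition $S=\sum_i\lambda_iE_i$, with $0<\lambda_i\le1$, and take random signs $s_i$ with means $\lambda_i$. The projections $E_i$ commute with $\A$, and $V$ lies in the eigenspace of the eigenvalue one. So $h\sum_is_iE_i\in H$ almost surely, and its mean is $B$.

3. The set $\mathcal C=\B-E_V$ consists of the matrices $B$ which commute with $\A$ and satisfy $BE_V=E_VB=0$. It is an algebra with unit $I-E_V$, and it is closed under transposition. If it has a non-symmetric member, then it has a skew-symmetric member $L\ne0$, and $H$ contains the infinite group $\{e^{sL}:s\in\RR\}$. Otherwise $BB'=(BB')^T=B'B$ for all $B,B'\in\mathcal C$. Simultaneous diagonalization then shows that $\mathcal C$ is spanned by mutually orthogonal projections with sum $I-E_V$.
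\end{proof}

The lemma gives the test announced after Theorem~\ref{th:iff}. Bases of $\A_t$ and $V_t$ are found by linear algebra, and part 1 gives the $H_t$-cells. We have $H=G$ exactly when $H$ is finite and every cell is a whole $H$-orbit. Part 3 decides finiteness, and shows that the orbit of $p$ then has $2^{\dim\mathcal Cp}$ points.

\subsection{An outer bound for the solution set}

\begin{proposition}\label{p:upper}
If $(R,Y)$ is admissible, then $R\in\B$ almost surely, and $Y_{qp}=0$ unless $p$ and $q$ are in the same cell. Consequently $\N_R\subseteq\conv H$.
\end{proposition}
\begin{proof}
Trivially $R\in\B_0$. Assume $R\in\B_t$ almost surely. We show that $Y$ is supported on the $H_t$-cells and that $R\in\B_{t+1}$ almost surely.

Let $f(x)=\langle v,x\rangle$ with $v\in V_t$, or $f(x)=x^TAx$ with $A\in\A_t$. We have $R^Tv=v$ and $\EE R^TAR=\EE R^TRA=A$, so $\EE f(Rp)=f(p)$. By \eqref{e:adm} and double stochasticity,
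\[
\sum_{p,q}Y_{qp}\big(f(q)-f(p)\big)^2=2\sum_pf(p)^2-2\sum_pf(p)\sum_qY_{qp}f(q)=0 .
\]
By Lemma~\ref{l:structure}(1), $Y_{qp}>0$ is possible only if $p,q$ are in the same $H_t$-cell.

The restriction of $Y$ to an $H_t$-cell $C$ is therefore doubly stochastic. Summing \eqref{e:adm} over $p\in C$ gives $\EE Rm=m$ and $\EE RSR^T=S$, where $m=m_C$ and $S=S_C$. Hence
\begin{gather*}
\EE\|Rm-m\|^2=\EE\|R^Tm-m\|^2=2\|m\|^2-2\langle\EE Rm,m\rangle=0,\\
\EE\|RS-SR\|_F^2=2\operatorname{tr}S^2-2\operatorname{tr}\big(\EE[RSR^T]S\big)=0 .
\end{gather*}
So almost surely $R$ and $R^T$ fix every $m_C$ and commute with every $S_C$, which means $R\in\B_{t+1}$.

Finally, $\EE R\in\B$ and $\|(\EE R)x\|^2\le\EE\|Rx\|^2=\|x\|^2$. Lemma~\ref{l:structure}(2) gives $\EE R\in\conv H$.
\end{proof}

\subsection{Constructing solutions}
The next proposition goes in the opposite direction. It produces solutions of PM-SDP from members of $H$, whether or not they are symmetries.

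\begin{proposition}\label{p:lower}
\begin{enumerate}
\item $E_V\in\N_R$.
\item Let $U\subseteq V^\perp$ be $\A$-invariant, and assume that for every cell $C$
\begin{equation}\label{e:cubic}
\sum_{q\in C}\langle u,q\rangle\langle v,q\rangle\langle w,q\rangle=0\qquad\text{for all }u\in U,\ v,w\in V^\perp .
\end{equation}
Then for each $h_0\in H$ we have $E_V+\epsilon E_Uh_0\in\N_R$ for all small $\epsilon>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $h$ be distributed by the Haar measure of the compact group $H$. Let $C$ be a cell and $\deg f\le2$. Since $H$ is balanced, $\sum_{q\in C}f(hq)=\sum_{q\in C}f(q)$. Also $\EE f(hq)$ is the same for all $q\in C$, since these points are in one orbit. Therefore
\begin{equation}\label{e:haar}
\EE f(hp)=\frac1{|C|}\sum_{q\in C}f(q)\qquad(p\in C).
\end{equation}
So $h$ and the matrix which averages over each cell form an admissible pair. The mean of $h$ is the projection onto the fixed space of $H$, which is $E_V$.

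2. We move the mean of $D=h-E_V$ while keeping its second moments. Put $B=E_Uh_0$, so that $BE_V=E_VB=0$. Regard $D$ as a centered random vector in $\RR^{d^2}$, with covariance $\Sigma$. The range of $\Sigma$ is the span of $H-E_V$. By \eqref{e:reflect} it contains
\[
B=\tfrac12\big(h_0-(I-2E_U)h_0\big).
\]
Hence $\Sigma-\epsilon^2\operatorname{vec}(B)\operatorname{vec}(B)^T\succeq0$ for small $\epsilon$. Let $D'$ be Gaussian with this covariance and with mean $\epsilon B$. It has the same (uncentered) second moments as $D$. In particular $E_VD'=D'E_V=0$ almost surely, and $R=E_V+D'$ satisfies $\EE R^TR=\EE RR^T=I$.

We define $Y$ on each cell $C$ separately, and set it to zero between different cells. Write $q'=q-E_Vq$ and $T=\sum_{q\in C}q'q'^T=(I-E_V)S_C$. Put
\[
Y_{qp}=\frac1{|C|}+\epsilon\langle q',T^+Bp\rangle\qquad(p,q\in C).
\]
Since $m_C\in V$, we have $\sum_{q\in C}q'=0$ and $\sum_{p\in C}Bp=0$. So $Y$ is doubly stochastic for small $\epsilon$. Both $B$ and $E_U$ commute with $T$. Hence $Bp=Bp'$ is in the range of $T$, and $T^+Bp\in U$. Using \eqref{e:cubic} and then \eqref{e:haar} for the second identity below, we get
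\[
\sum_qY_{qp}q'=\epsilon Bp=\EE D'p,\qquad
\sum_qY_{qp}q'q'^T=\frac T{|C|}=\EE(Dp)(Dp)^T=\EE(D'p)(D'p)^T .
\]
Now $Rp=E_Vp+D'p$, and $q=E_Vp+q'$ for every $q\in C$. So these identities give \eqref{e:adm}. Thus $(R,Y)$ is admissible, and $\EE R=E_V+\epsilon B$.
\end{proof}

We record one consequence:
\begin{equation}\label{e:fixed}
\text{if $P$ is recoverable, then $V$ is the fixed space of $G$.}
\end{equation}
Indeed, $G\subseteq H$ fixes $V$, and $E_V\in\conv G$ fixes every vector which $G$ fixes.

\section{Exact recovery}\label{sec:exact}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
If $H=G$, then $\conv G\subseteq\N_R\subseteq\conv H$ shows that $P$ is recoverable.

Conversely, let $P$ be recoverable, and let $W_0,\dots,W_k$ be the subspaces which define $G$. By \eqref{e:fixed}, $V=W_0$, so $2E_V-I\in G$. This map permutes each cell and negates $V^\perp$. Hence \eqref{e:cubic} holds with $U=V^\perp$. For $h\in H$, Proposition~\ref{p:lower} now gives $E_V+\epsilon(h-E_V)\in\conv G$ for some $\epsilon>0$. Every member of $\conv G$ is a scalar on each $W_i$, so the same is true of $h$. As $h$ is orthogonal and fixes $W_0$, it belongs to $G$.

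Now let $P$ be asymmetric. If PM-SDP has a unique solution, then $P$ is recoverable, so $H=\{I\}$. If $H=\{I\}$, then the cells are single points, and Proposition~\ref{p:upper} gives $\mu[R]=I$ and $\mu[X]=I$ for every optimal $\mu$. The constraints then give $\mu[\|R-I\|_F^2]=\mu[\|X-I\|_F^2]=0$. By the Cauchy--Schwarz inequality, $\mu$ is evaluation at $(I,I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anchor}]
Let $p$ be an anchor and $C$ its cell. Let $(R,Y)$ be admissible and $M=\EE R$. For each $q\in C$ choose $g_q\in H$ with $g_qp=q$, and put $M'=\sum_{q\in C}Y_{qp}g_q$. By Proposition~\ref{p:upper} and \eqref{e:adm}, both $M$ and $M'$ are in $\B$, and $Mp=M'p$. So they agree on the $\A$-invariant subspace $V+\A p$.

Let $E$ be the projection onto the orthogonal complement of this subspace. By \eqref{e:reflect}, $I-2E$ is in $H$, and it fixes $p$. By (A2), $E$ commutes with $H$. By Proposition~\ref{p:upper}, $M$ is a convex combination $\sum_i\lambda_ih_i$ with $h_i\in H$. Therefore
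\[
M=M'(I-E)+ME=\sum_{q,i}Y_{qp}\lambda_i\,\big(g_q(I-E)+h_iE\big).
\]
Each matrix $g_q(I-E)+h_iE$ is orthogonal, belongs to $\B$, and maps $p$ to $q$. By (A1) it belongs to $G$. So $M\in\conv G$.
\end{proof}

\section{Faithfulness}\label{sec:faith}

In this section we prove Theorem~\ref{th:faith}.

\subsection{Recovery for $d\le3$ or $n\le11$}
We use simple spectrum only to know that $H$ is finite. By Lemma~\ref{l:structure}(3) we can then identify $H$ with $\{\pm1\}^k$, where $k\le d$. In each cell $C$ choose a base point $p$, and put
\[
J=\{i:E_{W_i}p\ne0\},\qquad
\Omega=\Big\{s\in\{\pm1\}^J:\ E_Vp+\sum_{i\in J}s_iE_{W_i}p\in C\Big\}.
\]
The set $\Omega$ is in bijection with $C$ and contains the all-ones vector. A member $s$ of $H$ is a symmetry exactly when $s|_J\,\Omega=\Omega$ for every cell. Since $E_{W_i}m_C=0$ and $E_{W_i}S_CE_{W_j}=0$ for $i\ne j$,
\begin{equation}\label{e:oa}
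\sum_{s\in\Omega}s_i=0\quad(i\in J),\qquad\sum_{s\in\Omega}s_is_j=0\quad(i,j\in J,\ i\ne j).
\end{equation}
We call the cell \emph{partial} if $\Omega\ne\{\pm1\}^J$. Only partial cells restrict the symmetries.

\begin{lemma}\label{l:small}
For a partial cell, $|J|\ge3$ and $4$ divides $|\Omega|$. If $|\Omega|=4$, then $|J|=3$ and $\Omega=\{s:\prod_{i\in J}s_i=1\}$. If $|\Omega|=8$, then $\Omega$ is a subgroup of $\{\pm1\}^J$.
\end{lemma}
\begin{proof}
By \eqref{e:oa}, all sign patterns on any one or two coordinates are equally frequent. This gives the first claim.

If $|\Omega|=4$, the functions $1$ and $s_i$ are orthogonal in $\RR^\Omega\cong\RR^4$, so $J=\{i,j,l\}$ has three members. The function $s_is_j$ is orthogonal to $1,s_i,s_j$, so it equals $\pm s_l$. Evaluating at the all-ones vector shows that the sign is positive.

If $|\Omega|=8$, write its members as the rows of a matrix over $\mathbb F_2$, replacing $+1$ by $0$ and $-1$ by $1$. Each column has four ones, any two columns share two ones, and one row is zero. So the columns span a self-orthogonal subspace of $\mathbb F_2^7$, and the rank is at most three. The eight distinct rows therefore make up the whole row space.
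\end{proof}

If there are no partial cells, then $H=G$ and Theorem~\ref{th:iff} applies. Suppose next that all partial cells have the same $J$ and the same $\Omega$, and that $\Omega$ is a subgroup. Then $G=\{s:s|_J\in\Omega\}$. The base point of a partial cell is an anchor, and Theorem~\ref{th:anchor} applies. By Lemma~\ref{l:small} this covers $d\le3$, since then a partial cell has $J=\{1,2,3\}$ and $|\Omega|=4$.

For $n\le11$ the lemma leaves one more case: there are exactly two partial cells, both of size four, with data $(J,\Omega)$ and $(J',\Omega')$ where $J\ne J'$. Then $|J\cap J'|\le2$, and $G=\{s:s|_J\in\Omega,\ s|_{J'}\in\Omega'\}$.

Let $(R,Y)$ be admissible. By Proposition~\ref{p:upper}, $R=E_V+\sum_ir_iE_{W_i}$ with random scalars $r_i$ such that $|\EE r_i|\le1$. The columns of $Y$ at the two base points define probability distributions on $\Omega$ and $\Omega'$. By \eqref{e:adm}, in both distributions $s_i$ has mean $\EE r_i$ and $s_is_j$ has mean $\EE r_ir_j$. These moments determine the law of any two signs, so the two distributions have the same marginal on $J\cap J'$.

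Couple them so that they agree on $J\cap J'$, and for $i\notin J\cup J'$ choose $s_i$ independently with mean $\EE r_i$. The result is a random member of $G$ with mean $\EE R$. Hence $P$ is recoverable.

\subsection{Counterexamples for $d\ge4$ and $n\ge12$}
By Theorem~\ref{th:iff}, it is enough to find a cloud with simple spectrum and $|G|\le2$, together with a balanced group $K\not\subseteq G$. In our examples $PP^T$ is diagonal and $K\subseteq\{\pm1\}^d$. Adding the origin, or pairs $\pm te_1$ with small $t>0$, keeps the spectrum simple, keeps $K$ balanced, and does not change $G$. So it suffices to treat the smallest $n$ in each range.

\paragraph{Dimension four}
For a set $J$ of three coordinates and $t>0$, define the tetrahedron
\[
T_J(t)=\Big\{t\sum_{i\in J}s_ie_i:\ s\in\{\pm1\}^J,\ \prod_{i\in J}s_i=1\Big\}.
\]
Its first moment is zero and its second moment is $4t^2\sum_{i\in J}e_ie_i^T$. A sign change $s$ preserves it exactly when $\prod_{i\in J}s_i=1$. Let
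\[
P=T_{123}(1)\cup T_{124}(2)\cup T_{134}(3).
\]
This cloud has $12$ points, and $PP^T=4\diag(14,5,10,13)$. Its symmetries are the sign changes with $s_1s_2s_3=s_1s_2s_4=s_1s_3s_4=1$, namely $I$ and $\diag(1,-1,-1,-1)$. Adding $T_{234}(4)$ gives an asymmetric cloud of $16$ points with $PP^T=4\diag(14,21,26,29)$. For both clouds $K=\{\pm1\}^4$ is balanced, since its cells are the tetrahedra.

\paragraph{Higher dimensions}
We use the twelve-run design of Plackett and Burman \cite{PB}. Its rows are the eleven cyclic shifts of
\[
(+,+,-,+,+,+,-,-,-,+,-)
\]
and the all-minus vector. Its columns have sum zero and are pairwise orthogonal, and its rows are already distinct on the first five columns. Let $d\ge5$ and $r=\min(d,11)$, and let $\Omega\subseteq\{\pm1\}^r$ consist of the rows restricted to the first $r$ columns.

Take the twelve points $\sum_{i\le r}i\,a_ie_i$ with $a\in\Omega$. If $d\ge12$, translate them by $12e_{12}$, and add the points $4i\,e_i$ for $13\le i\le d$. The resulting cloud has $\max(12,d)$ points. The matrix $PP^T$ is diagonal, with the distinct entries $12i^2$ for $i\le12$ and $16i^2$ for $i\ge13$. The group $K$ of sign changes of the first $r$ coordinates is balanced.

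We check that the cloud is asymmetric. A symmetry is a sign change $s$ which preserves $\Omega$ and has $s_i=1$ for $i>r$. Suppose $s_is_js_l=-1$ for distinct $i,j,l\le r$. Then $\sum_{a\in\Omega}a_ia_ja_l=0$. As the moments of orders one and two also vanish, the eight patterns on these coordinates are equally frequent. This is impossible with twelve rows. So all these triple products equal $1$, and since $r\ge4$ this forces $s=I$.

The only remaining case is $n=d-1\ge12$. Take the asymmetric example with $n$ points in $\RR^{d-1}$ and append a zero coordinate. The spectrum stays simple, $K$ stays balanced, and $G$ is generated by the reflection in the new coordinate. This completes the proof of Theorem~\ref{th:faith}.

\section{General symmetry groups}\label{sec:groups}

We now prove Theorem~\ref{th:groups}. Let $P=\Gamma x_1\cup\dots\cup\Gamma x_N$ with $N>d^2$. Given a fixed space of polynomials of dimension at most $N$, for almost every choice of the $x_i$ no non-zero member of the space vanishes at all of them. Indeed, each new generic point lowers the dimension of the subspace which vanishes at the previous points, until it is zero.

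Almost surely the $x_i$ have distinct norms, so the $H_0$-cells are the $\Gamma$-orbits. Their matrices $S_C$ commute with $\Gamma$. If a symmetric matrix $A$ commutes with $\Gamma$ and is orthogonal to all these $S_C$, then $x_i^TAx_i=0$ for all $i$, and so $A=0$. Thus, almost surely,
\begin{equation}\label{e:commutant}
\text{$\A$ contains every symmetric matrix which commutes with $\Gamma$.}
\end{equation}
Since $\Gamma\subseteq H\subseteq H_0$, the cells are also the $\Gamma$-orbits.

\begin{proof}[Proof of Theorem~\ref{th:groups}(1)]
Decompose $\RR^d=\bigoplus_iW_i\otimes\RR^{m_i}$ orthogonally, with $W_i$ irreducible and $m_i\ge\dim W_i$. By \eqref{e:commutant}, each $h\in H$ preserves the summands and commutes on the $i$-th one with $I\otimes S$ for all symmetric $S$. Symmetric matrices generate the full matrix algebra, so $h=\bigoplus_ih_i\otimes I$.

The $i$-th component of $x_1$ is a $\dim W_i\times m_i$ matrix, which almost surely has full row rank. So only the identity in $H$ fixes $x_1$. If $h\in H$ and $hx_1\in P$, then $hx_1=gx_1$ for some $g\in\Gamma$, and hence $h=g$. Thus $G=\Gamma$, the point $x_1$ is an anchor, and Theorem~\ref{th:anchor} applies.
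\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:groups}(2)]
We say that a polynomial $f:\RR^d\to\CC$ has character $\chi$ if $f(gx)=\chi(g)f(x)$ for all $g\in\Gamma$. The set $\Lambda$ is closed under conjugation. The space $\RR^d$ is an orthogonal sum of components, one for each real character which occurs and one for each pair $\{\chi,\bar\chi\}$ of non-real characters which occurs. We identify a component of the second kind with $\CC^m$, where $m$ is the multiplicity of $\chi$ and $g$ acts as multiplication by $\chi(g)$.

\emph{Assume there is no isolated character.} Let $P$ be generic, let $(R,Y)$ be admissible, and put $M=\EE R$. By Proposition~\ref{p:upper} and \eqref{e:commutant}, $M$ preserves every component. We claim that it acts on each as a real or complex scalar.

On the component of a real character, $M$ commutes with all symmetric matrices, so it is a real scalar. On a component $\CC^m$ it commutes with all Hermitian matrices. For $m\ge2$ these generate all complex matrices as a real algebra, so $M$ is a complex scalar.

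Now let $m=1$, and let $z:\RR^d\to\CC$ be the coordinate of the component, with character $\chi$. Then $z(Mx)=az(x)+b\bar z(x)$ for some $a,b\in\CC$, and we must show $b=0$. Write $\chi=\psi\varphi$ with $\psi,\varphi\in\Lambda$, and fix non-zero linear forms $u,v$ with characters $\psi,\varphi$. For $x\in P$, the quadratic polynomial
\[
f(y)=z(x)u(y)v(y)-u(x)v(x)z(y)
\]
vanishes on the cell $\Gamma x$. So $\EE f(Rx)=0$, by \eqref{e:adm} and Proposition~\ref{p:upper}. In terms of the quadratic form $F(x)=\EE\,u(Rx)v(Rx)$, this says that
\[
z\,(F-auv)-b\,uv\bar z
\]
vanishes on $P$. This polynomial lies in the span of $uv\bar z$ and the products of $z$ with quadratic forms. That space does not depend on $R$ or on the $x_i$, and has dimension at most $d(d+1)/2+1\le N$. So the polynomial is zero. The characters of $u,v,\bar z$ all differ from $\chi$, so $z$ does not divide $uv\bar z$. Hence $b=0$, and the claim is proved.

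By \eqref{e:adm}, $Mx_1=M'x_1$ for some $M'\in\conv\Gamma$. Both matrices are scalars on each component, and almost surely every component of $x_1$ is non-zero. So $M=M'$. Thus $\N_R=\conv\Gamma$. Since the only orthogonal matrices in $\conv\Gamma$ are those of $\Gamma$, we also get $G=\Gamma$.

\emph{Assume $\chi$ is isolated.} Let $U\cong\CC$ be its component and $z$ its coordinate. Suppose some cloud with symmetry group $\Gamma$ is recoverable. By \eqref{e:fixed}, $V$ is the fixed space of $\Gamma$, so $U\subseteq V^\perp$.

Every cell is $\Gamma$-invariant, so $S_C$ commutes with $\Gamma$ and preserves $U$. On $U$ it is symmetric and commutes with a rotation other than $\pm I$, so it is a scalar. Hence $U$ is $\A$-invariant, and $H$ contains a map $h_0$ which reflects $U$ in a line and fixes $U^\perp$.

The linear forms which vanish on $V$ are spanned by forms with characters in $\Lambda$. If $u,v$ have characters $\psi,\varphi\in\Lambda$, then $zuv$ has character $\chi\psi\varphi$. This character is non-trivial, since otherwise $\chi=\bar\psi\bar\varphi$. So $zuv$ and its conjugate sum to zero over each cell, which gives \eqref{e:cubic}.

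By Proposition~\ref{p:lower}, $E_V+\epsilon E_Uh_0\in\conv\Gamma$ for some $\epsilon>0$. This matrix reverses the orientation of $U$, while every member of $\conv\Gamma$ acts on $U$ as a complex scalar. This is a contradiction.
\end{proof}

\section{Larger relaxations}\label{sec:size}

The cut polytope $\mathrm{CUT}_m$ is the convex hull of the indicator vectors of the edge cuts of the complete graph $K_m$. By \cite[Corollary 1.2]{LRS}, if it is a linear image of an affine slice of the cone of $k\times k$ positive semi-definite matrices, then $k\ge2^{\Omega(m^{2/13})}$.

\begin{proof}[Proof of Theorem~\ref{th:size}]
Index the coordinates of $\RR^d$ by the edges of $K_m$. Let $P$ contain the tetrahedron $T_J(1)$ for each triangle $J$ through the vertex $1$, and a pair $\pm t_ae_a$ for each edge $a$. There are at most $6d$ points. The matrix $PP^T$ is diagonal, and we choose the numbers $t_a>0$ so that its diagonal entries are distinct.

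Every symmetry is then a sign change. Sign changes preserve supports, so $s$ is a symmetry exactly when $s_{ij}=s_{1i}s_{1j}$ for all $1<i<j$. Therefore
\[
G=\{(y_iy_j)_{i<j}:\ y\in\{\pm1\}^m\},
\]
and $s\mapsto(\one-s)/2$ maps $\conv G$ onto $\mathrm{CUT}_m$. An affine map can be made linear by increasing $k$ by one, so the quoted bound applies. The theorem follows since $m\ge\sqrt d$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKRV} V. Arvind, J. K\"obler, G. Rattan and O. Verbitsky, \emph{Graph isomorphism, color refinement, and compactness}, arXiv:1502.01255.
\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman, \emph{An optimal lower bound on the number of variables for graph identification}, Combinatorica 12 (1992), 389--410.
\bibitem{Dym} N. Dym, \emph{Exact recovery with symmetries for the doubly-stochastic relaxation}, arXiv:1705.07765.
\bibitem{DL} N. Dym and Y. Lipman, \emph{Exact recovery with symmetries for Procrustes matching}, SIAM J. Optim. 27 (2017). Numbering follows arXiv:1606.01548.
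\bibitem{HDS} S. Hordan, N. Dym and T. Seppelt, \emph{Weisfeiler--Leman is incomplete on simple spectrum graphs, so canonicalize them}, arXiv:2605.23446.
\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, STOC 2015; arXiv:1411.6317.
\bibitem{Maron} H. Maron, N. Dym, I. Kezurer, S. Kovalsky and Y. Lipman, \emph{Point registration via efficient convex relaxation}, ACM Trans. Graph. 35 (2016), 73:1--73:12.
\bibitem{PB} R. L. Plackett and J. P. Burman, \emph{The design of optimum multifactorial experiments}, Biometrika 33 (1946), 305--325.
\bibitem{RSU} M. V. Ramana, E. R. Scheinerman and D. Ullman, \emph{Fractional isomorphism of graphs}, Discrete Math. 132 (1994), 247--265.
\bibitem{Tin} G. Tinhofer, \emph{Graph isomorphism and theorems of Birkhoff type}, Computing 36 (1986), 285--300.
\end{thebibliography}

\end{document}
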